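\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{{\rm tr}}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\begin{document}
\title{Note on the Accuracy of Mean Vector Tests for High-Dimensional $M$-Dependent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Ayyala et al.\ (2017) and Cho et al.\ (2019) proved asymptotic normality of a mean vector test statistic for stationary Gaussian $M$-dependent data with $p=O(n)$ and $M=O(n^{1/8})$. We replace this limit theorem by error bounds with absolute constants, which need neither normality, nor stationarity, nor a condition on $p$. Apart from a spectral term and a moment factor, two different rates occur. For arbitrary $M$-dependent data the error is $O(\sqrt{M/n})$, and this is sharp up to the square root of a logarithm. If each observation is a function of $M+1$ consecutive independent innovations, the error is $O(M/n)$, and this is sharp. For Gaussian data the second bound applies to the original statistic.
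\end{abstract}

\section{Introduction}

When the dimension $p$ exceeds the sample size $n$, tests for a mean vector are commonly built on the squared norm of the sample average (Bai and Saranadasa, 1996; Chen and Qin, 2010). Serial dependence changes both the centring and the limit theory of such tests. For $p$-dimensional observations $X_1,\ldots,X_n$ with common mean $\mu$, the one-sample problem is
\[
\mathcal H_0:\mu=0\qquad\mbox{versus}\qquad\mathcal H_A:\mu\ne0 .
\]
In the two-sample problem, the means $\mu^{(1)}$ and $\mu^{(2)}$ of two independent series are compared.

Let $\Omega_n=n\Cov(\bar X_n)$. For a stationary Gaussian $M$-dependent process with autocovariances $\Gamma(h)$, Ayyala et al.\ (2017) introduced
$\mathcal M_n=\bar X_n^\top\bar X_n-n^{-1}\widehat{\tr(\Omega_n)}$.
Here $\widehat{\tr(\Omega_n)}$ is the unbiased linear combination of the traces of the sample autocovariances at lags $0,\ldots,M$. Cho et al.\ (2019, Theorem 2.1) gave a corrected proof that $\mathcal M_n/\sqrt{\var(\mathcal M_n)}$ is asymptotically standard normal under $\mathcal H_0$. Their conditions include
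\begin{equation}\label{old}
\begin{gathered}
p=O(n),\qquad M=O(n^{1/8}),\\
\max_{a,b,c,d}|\tr\{\Gamma(a)\Gamma(b)\Gamma(c)\Gamma(d)\}|=o\{(M+1)^{-4}\tr^2(\Omega_n^2)\}.
\end{gathered}
\end{equation}

Later work removed the Gaussian assumption within specific models. Wang and Shao (2020) treat stationary causal processes, Zhang et al.\ (2025) mixing linear innovation models, and Hu et al.\ (2025) linear processes with $p=O(n)$. These are limit theorems, and they allow dependence of infinite range. Error bounds for degenerate $U$-statistics are known mainly under independence. D\"obler (2023) treats the normal limit, and Liu et al.\ (2026) obtain rates up to $n^{-1/2}$ for the weighted chi-square limit. Bentkus and G\"otze (1999) reach the rate $n^{-1}$, but their constant depends on the relative size of individual eigenvalues, which tends to zero when the limit is normal. Liu (2024) gives Wasserstein bounds under mixing conditions.

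In this article we find the accuracy of the normal approximation under $M$-dependence, uniformly in $p$ and without stationarity. It depends on how the dependence arises. Functions of a moving window of independent innovations give the rate $M/n$. Not every $M$-dependent sequence has this form (Burton et al., 1993), and for the full class the rate is $\sqrt{M/n}$ up to a logarithm. The slower rate can occur even when any $n-1$ of the observations are independent standard normal vectors.

Section~\ref{sec:main} states and proves the bounds and their sharpness. Section~\ref{sec:two} carries them over to two samples, and Section~\ref{sec:power} gives the power of the test with estimated variance.

\section{Rate of convergence in Theorem 2.1 of Cho et al.\ (2019)}\label{sec:main}

\subsection{Assumptions and notations}

We write $\ip xy=x^\top y$, also for complex vectors, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm. The positive constants $c,C$ are absolute unless stated otherwise.

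Let $0\le M<n$, $m=\max(M,1)$, $N=\lceil n/m\rceil$ and $\Omega_n\neq0$. Put $I_j=\{t\le n:(j-1)m<t\le jm\}$ and $Y_j=\sum_{t\in I_j}X_t$ for $1\le j\le N$. We study
\begin{equation}\label{Un}
U_n=\frac1n\Big(\sum_{|j-l|\ge2}\ip{Y_j}{Y_l}+\sum_{j=2}^NR_j\Big),
\end{equation}
where $R_j$ is a function of the observations in $I_{j-1}\cup I_j$. The choice $R_j=0$ gives the \emph{block statistic}. Taking $R_j=2\sum\ip{X_s}{X_t}$, summed over $s\in I_{j-1}$, $t\in I_j$ with $t-s>M$, gives the \emph{band statistic} $n^{-1}\sum_{|s-t|>M}\ip{X_s}{X_t}$, of the type used by Wang and Shao (2020) and Zhang et al.\ (2025). We use the following conditions.
\begin{enumerate}
\item[(B1)] For every $t$, the families $(X_s)_{s\le t}$ and $(X_s)_{s>t+M}$ are independent.
\item[(B2)] $X_t=g_t(e_{t-M},\ldots,e_t)$ for measurable maps $g_t$ and independent random elements $e_t$.
\item[(B3)] There is a positive semidefinite matrix $\Lambda$ such that, under $\mathcal H_0$, for all $j$ and $u\in\mathbb R^p$,
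\[
\|\ip u{Y_j}\|_q^2\le m\,u^\top\Lambda u,\qquad \E R_j=0,\qquad\|R_j\|_q\le m\|\Lambda\|_F .
\]
\end{enumerate}
Condition (B2) implies (B1). If $\|\ip u{X_t}\|_q^2\le u^\top\Lambda_0u$ for all $t$ and $u$, then (B3) holds for both statistics with $\Lambda=2m\Lambda_0$, by \eqref{basic} below. Define
\[
\kappa_n=\frac{\|\Lambda\|_F}{\|\Omega_n\|_F},\qquad
\eta_n=\kappa_n^{3/2}\sqrt{\frac mn},\qquad \eps_n=\kappa_n^2\,\frac mn,
\]
\[
\rho_n=\frac{\tr(\Omega_n^3)}{\tr^{3/2}(\Omega_n^2)},\qquad
\tilde\rho_n=\frac{\tr^{1/2}(\Omega_n^4)}{\tr(\Omega_n^2)} .
\]
Then $\rho_n\le\tilde\rho_n\le\rho_n^{2/3}\le1$. For a centred variable $V$, let $d(V)=\sup_x|P(V\le x\sqrt{\var V})-\Phi(x)|$.

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Suppose that $\mathcal H_0$ holds.
\begin{enumerate}
\item[(a)] Under (B1) and (B3) with $q=8$,
\[
d(U_n)\le C(\tilde\rho_n+\eta_n).
\]
If $\eta_n\to0$, then $d(U_n)\to0$ if and only if $\rho_n\to0$.
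\item[(b)] Under (B2) and (B3) with $q=4$,
\[
c\rho_n-C\eps_n\le d(U_n)\le C(\rho_n+\eps_n).
\]
\end{enumerate}
\end{theorem}

The next result shows that the two rates are really different. In both examples $\Omega_n=I_p$, so $\rho_n=\tilde\rho_n=p^{-1/2}$ is arbitrarily small.

\begin{theorem}\label{thm:sharp}
Let $M\ge1$, $n=NM$, and let $U_n$ be the block statistic.
\begin{enumerate}
\item[(a)] If $N\ge9$, then for all large $p$ some centred sequence satisfies (B1) and (B3) with $q=8$ and $\kappa_n=4$, and has $d(U_n)\ge c(N\log N)^{-1/2}$.
\item[(b)] If $6\le\kappa^2\le cN$, then for all large $p$ some centred sequence satisfies (B2) and (B3) with $q=4$ and $\kappa_n=\kappa$, and has $d(U_n)\ge c\eps_n$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $X_1,\ldots,X_n$ be a centred stationary Gaussian $M$-dependent sequence whose joint covariance matrix is $\preceq I_n\otimes F$. The choice $F=(M+1)\Gamma(0)$ is always possible. Then
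\[
c\rho_n-C\,\frac mn\frac{\tr(F^2)}{\tr(\Omega_n^2)}\le d(\mathcal M_n)\le C\Big\{\rho_n+\frac mn\frac{\tr(F^2)}{\tr(\Omega_n^2)}\Big\}.
\]
\end{corollary}

This contains the theorem of Cho et al.\ (2019). Indeed, the trace condition in \eqref{old} gives $\tilde\rho_n\to0$ and
\[
(M+1)^2\tr\{\Gamma(0)^2\}\le(M+1)^2[p\,\tr\{\Gamma(0)^4\}]^{1/2}=o(\sqrt p)\,\tr(\Omega_n^2).
\]
Their two growth conditions can thus be replaced by $m\sqrt p=O(n)$. If instead $\sum_h\Gamma(h)e^{\ii h\omega}\preceq C\Omega_n$ for all $\omega$, we may take $F=C\Omega_n$, and the error is $O(\rho_n+m/n)$ for every $p$.

\subsection{Decomposition of the statistic}

We drop the subscript $n$ from $\kappa,\eta,\eps,\rho,\tilde\rho$. Divide each $X_t$ by $(n\|\Omega_n\|_F)^{1/2}$ and each $R_j$ by $n\|\Omega_n\|_F$. The bracket in \eqref{Un} becomes $U=U_n/\|\Omega_n\|_F$. The sum $S=\sum Y_j$ has covariance $\Omega=\Omega_n/\|\Omega_n\|_F$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\sum\lambda_i^2=1$. Put
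\[
L=\frac{m\Lambda}{n\|\Omega_n\|_F},\qquad\delta=\|L\|_F,\qquad K=\Omega+L/\delta,
\]
and $|u|_*^2=\bar u^\top Ku$, $|u|_\Omega^2=\bar u^\top\Omega u$. Note that $\|K\|_F\le2$. Since $\Omega_n\preceq6\Lambda$, we have $\kappa\ge1/6$. Hence, with $\asymp$ denoting equality up to constant factors,
\[
N\delta\ge c,\qquad N\delta^{3/2}\asymp\eta,\qquad N\delta^2\asymp\eps,\qquad\delta\le6\eps\le36\eta^2 .
\]
We may assume that $\eta$ in case (a), and $\eps$ in case (b), is below a small constant.

Call a real random vector $V$ \emph{$A$-bounded} if $\|\ip uV\|_q^2\le u^\top Au$ for all real $u$. Let $V'$ be $A'$-bounded and independent of $V$, and let $G\succeq0$. Diagonalising $G$, and then conditioning on $V'$, gives
\begin{equation}\label{basic}
\|V^\top GV\|_{q/2}\le\tr(GA),\qquad\|\ip V{V'}\|_q^2\le\tr(AA').
\end{equation}

In case (a), let $\xi_j=(X_t)_{t\in I_j}$ and $D_j=Y_j$. The $\xi_j$ are 1-dependent. In case (b), let $\xi_j=(e_t)_{(j-1)m<t\le jm}$ for $0\le j\le N$; these are independent. Following Gordin (1969), put
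\[
Y_j^1=\E(Y_j\mid\xi_{j-1}),\qquad Y_j^0=Y_j-Y_j^1,\qquad D_j=Y_j^0+Y_{j+1}^1\quad(0\le j\le N),
\]
where undefined terms are zero. These $D_j$ are martingale differences, so their covariances $\Sigma_j$ add up to $\Omega$.

In both cases $S=\sum D_j$, and the $D_j$ are centred, 1-dependent, $CL$-bounded functions of $(\xi_{j-1},\xi_j)$. After redefining $R_j$ we have
\begin{equation}\label{U}
U=\sum_{|j-l|\ge3}\ip{D_j}{D_l}+\sum_jR_j,\qquad\E R_j=0,\qquad\|R_j\|_q\le C\delta,
\end{equation}
with $R_j$ a function of $\xi_{j-4},\ldots,\xi_j$. Indeed, the terms moved into the $R_j$ are of the form $\ip{Y_j}{Y_l}$ or $\ip{Y_j^a}{Y_l^b}$ with $2\le|j-l|\le3$, and \eqref{basic} applies to them.

\begin{lemma}[moment bounds]\label{lem:mom}
Let each of $V,V'$ be a sum of boundedly many $D_l$, or a copy of such a sum. Let $S_J=\sum_{l\in J}D_l$, where $J$ omits boundedly many indices in case (a) and is arbitrary in case (b). For $u\in\mathbb C^p$ and a complex matrix $B$ of operator norm at most one,
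\[
\|\ip uV\|_q\le C\sqrt\delta\,|u|_*,\qquad\|\ip u{S_J}\|_q\le C|u|_*,\qquad\big\||BV|_*\big\|_q\le C\sqrt\delta .
\]
Moreover, $\|\ip{BV}{V'}\|_q\le C\delta$ and $\|\ip{BV}{S_J}\|_q\le C\sqrt\delta$ whenever the two arguments are independent.
\end{lemma}

\begin{proof}
We may take $u$ and $B$ real. The first bound follows from $L\preceq\delta K$. A joint cumulant of terms of a 1-dependent sequence vanishes unless their indices form an interval. So the $k$th cumulant of $\ip u{S_J}$ is at most $CN\delta^{k/2}|u|_*^k$ in modulus, for $k\le q$. This is at most $C|u|_*^k$ for $k\ge3$ in case (a), and for $k=4$ in case (b). The variance is at most $C|u|_*^2$ in both cases. Expressing the $q$th moment through cumulants gives the second bound. The remaining bounds follow from \eqref{basic}.
\end{proof}

Fix $j$; this index is often suppressed. Let $\xi'$ be an independent copy of the sequence $\xi$, with corresponding vectors $D_l'$. A variable has \emph{radius $k$} if it is a function of the $\xi_l,\xi_l'$ with $|l-j|\le k$. For $w\in\{6,12,20\}$ define
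\[
V^{(w)}=\sum_{|l-j|\le w}D_l,\qquad S^{(w)}=S-V^{(w)},\qquad\Delta^{(w)}=U-U^{(w)},
\]
where $U^{(w)}$ is \eqref{U} without the terms having an index within distance $w$ of $j$. The pair $(S^{(w)},U^{(w)})$ depends only on the $\xi_l$ with $|l-j|\ge w-3$. We have
\begin{equation}\label{Delta}
\Delta^{(w)}=2\sum_{|l-j|\le w}\ip{D_l}{S_{J_l}}+r^{(w)},\qquad J_l=\{i:|i-j|>w,\ |i-l|\ge3\},
\end{equation}
where $r^{(w)}$ has radius $w+4$ and $\|r^{(w)}\|_q\le C\delta$. Thus $\|\Delta^{(w)}\|_q\le C\sqrt\delta$. Finally,
\begin{equation}\label{W}
U=\sum_jW_j+\sum_j\zeta_j,\qquad W_j=\ip{D_j}{S_j^{(6)}},
\end{equation}
where $\zeta_j$ is centred, has radius 7 and satisfies $\|\zeta_j\|_q\le C\delta$.

\subsection{Proof of Theorem \ref{thm:main}(a)}

We use Stein's method for local dependence (Chen and Shao, 2004), with a recursive inequality in the manner of Bolthausen (1984). Write $\Delta_j=\Delta_j^{(6)}$, $V_j=V_j^{(6)}$ and $\Xi=\frac12\sum_jW_j\Delta_j$.

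\begin{lemma}[averaging over the local variables]\label{lem:avg}
We have $\|\Xi-S^\top\Omega S\|_2\le C\eta$ and $\|\Xi-1\|_2\le C(\tilde\rho+\eta)$. There is a variable $Z\ge0$ with $\E Z\le C(\tilde\rho+\eta)$ such that
\[
\sum_j(W_j^4+\Delta_j^4)\le C\eps(1+Z).
\]
\end{lemma}

\begin{proof}
Let $P_j(s)$ be a product of $k\in\{2,4\}$ factors, each equal to $\ip{D_j}s$ or $\ip{V_j}s$. Put $\bar P_j(s)=\E P_j(s)$ for nonrandom $s$. We claim that
\begin{equation}\label{swap}
\Big\|\sum_j\{P_j(S_j^{(20)})-\bar P_j(S)\}\Big\|_2\le CN\delta^{(k+1)/2}.
\end{equation}
By Lemma~\ref{lem:mom} and H\"older's inequality, $\|P_j(S_j^{(20)})\|_2\le C\delta^{k/2}$. Deleting boundedly many $D_l$ from the argument changes this variable by at most $C\delta^{(k+1)/2}$ in $L^2$. Using the copies $D_l'$, the same holds for $\bar P_j(S)$. It therefore suffices to bound $\sum Z_j$, where $Z_j=(P_j-\bar P_j)(S_j^{(20)})$.

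For $|j-l|>40$, let $Z_j^l$ be $Z_j$ with $V_l^{(20)}$ deleted from the argument. Given the $\xi_i$ with $|i-l|>20$, the variable $Z_j^l$ is fixed, while $Z_l$ and $Z_l^j$ have mean zero. Together with the symmetric statement this gives
\[
\E Z_jZ_l=\E(Z_j-Z_j^l)(Z_l-Z_l^j)=O(\delta^{k+1}).
\]
The other pairs contribute $O(N\delta^k)=O(N^2\delta^{k+1})$ in total, and \eqref{swap} follows.

Up to errors of order $\delta$ in $L^8$, we have $W_j=\ip{D_j}{S_j^{(20)}}$ and $\Delta_j=2\ip{V_j}{S_j^{(20)}}$. Also $\sum_j\E D_jV_j^\top=\Omega$. So \eqref{swap} with $k=2$ gives the first assertion.

Let $G\succeq0$ with $\|G\|_F\le2$. Diagonalising $G$ and bounding the fourth cumulants as before yields
\[
\var(S^\top GS)\le2\tr(G\Omega G\Omega)+CN\tr^2(GL)\le2\tr(G\Omega G\Omega)+C\eps .
\]
With $G=\Omega$ this gives the second assertion. With $G=K$ the bound is at most $8\lambda_1^2+C\eps\le8\tilde\rho+C\eps$. For $k=4$,
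\[
\bar P_j(S)\le C\delta^2(S^\top KS)^2\le C\delta^2\{8+2(S^\top KS-\tr K\Omega)^2\}.
\]
The last assertion now follows from \eqref{swap}, because $N\delta^{5/2}\le C\eps\eta$.
\end{proof}

The vector $D_j$ is independent of $(S_j^{(6)},U-\Delta_j)$, and $\|\sum\zeta_j\|_4\le C\sqrt N\delta\le C\eta$. Thus \eqref{W} gives, for $f$ of at most cubic growth,
\begin{equation}\label{stein}
\E\,Uf(U)=\sum_j\E\,W_j\{f(U)-f(U-\Delta_j)\}+O(\eta\|f(U)\|_{4/3}).
\end{equation}
Take $f(u)=u^3$ and use $\|\Xi\|_2\le C$. We get $\|U\|_4^4\le C(1+\|U\|_4^3)$, so $\|U\|_4\le C$. Taking $f(u)=u$ gives $\var U=2+O(\eta)$.

Let $T=U/\sqrt2$, $d_0=\sup_x|P(T\le x)-\Phi(x)|$ and $h=C_1\eta$, with $C_1\ge1$ chosen below. Let $g$ equal 1 on $(-\infty,x]$ and 0 on $[x+h,\infty)$, and be linear in between. The bounded solution of $f'(y)-yf(y)=g(y)-\int g\,d\Phi$ satisfies $|f|,|f'|\le1$, being an average of the solutions for indicators. Put $\chi(y)=\{1+(y-x)^2/h^2\}^{-1}$. For $|s|\le a$ the equation gives
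\begin{align*}
|f'(y-s)-f'(y)|&\le(1+|y|)a+\min(1,a/h)\,1\{|y-x|\le h+a\}\\
&\le(1+|y|)a+5(a/h+a^2/h^2)\chi(y).
\end{align*}
Apply \eqref{stein} to $f(\cdot/\sqrt2)$. Since $\sum_j\E|W_j|\Delta_j^2(1+|T|)\le C\eta$, we obtain
\[
\Big|\E g(T)-\int g\,d\Phi\Big|\le\E|\Xi-1|+C\eta+5\,\E\,\Upsilon\chi(T),\qquad
\Upsilon=\sum_j|W_j|\Big(\frac{\Delta_j^2}h+\frac{|\Delta_j|^3}{h^2}\Big).
\]
By $a^3\le\delta^{3/2}+\delta^{-1/2}a^4$ and Lemma~\ref{lem:avg},
\[
\Upsilon\le C(\eta/h+\eps/h^2)(1+Z)\le C(1+Z)/C_1 .
\]
Also $\chi\le1$ and $\E\chi(T)\le Ch+2d_0$. Hence $d_0\le Ch+C(\tilde\rho+\eta)+Cd_0/C_1$, with $C$ not depending on $C_1$. A large $C_1$ gives $d_0\le C(\tilde\rho+\eta)$. As $\var U=2+O(\eta)$, the same bound holds for $d(U)$.

It remains to show that $\rho\to0$ is necessary. By \eqref{stein} with $f(u)=u^2$ and Lemma~\ref{lem:avg}, $\E U^3=4\E(U\,S^\top\Omega S)+O(\eta)$. Insert \eqref{W} and $S=S_j^{(6)}+V_j$. By 1-dependence and Lemma~\ref{lem:mom},
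\[
\E(W_j\,S^\top\Omega S)=2\E\,W_j\ip{\Omega V_j}{S_j^{(6)}}+O(\delta^{3/2})
=2\E\ip{D_j'}S\ip{\Omega V_j'}S+O(\delta^{3/2}).
\]
Summing over $j$ gives $\E U^3=8\rho+O(\eta)$. Since $\|U\|_4\le C$, asymptotic normality forces $\E U^3\to0$, and so $\rho\to0$. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

Let $Q=\sum_i\lambda_i(Z_i^2-1)$ with independent standard normal $Z_i$. The main step also covers spectra for which the limit is not normal.

\begin{proposition}\label{prop}
Assume the conditions of Theorem~\ref{thm:main}(b) and $\sum_{i\ge64}\lambda_i^2\ge\theta>0$. Then
\[
\sup_x|P(U\le x)-P(Q\le x)|\le C(\theta)\,\eps .
\]
\end{proposition}

Until this is proved, constants may depend on $\theta$, and $\eps$ is small in terms of $\theta$. We need five lemmas. The first adapts the symmetrisation of G\"otze (1979), and the multiplicative inequality and reduction to integer bilinear forms of Bentkus and G\"otze (1999). The last is a differential equation of the kind introduced by Tikhomirov (1980).

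Given disjoint sets of indices, called \emph{groups}, attach an independent uniform sign $s_g$ to each group $g$. Let $\xi^s$ be $\xi$ with $\xi_i$ replaced by $\xi_i'$ throughout the groups with $s_g=-1$.

\begin{lemma}[multiplicative inequality]\label{lem:mult}
There are groups, each having one of five colours, such that any two of their indices are at least 5 apart and the following holds. For each colour and each $j$ there are
\begin{itemize}
\item a family of groups of that colour, with no index within distance 25 of $j$;
\item an event $\mathcal E$ with $P(\mathcal E^c)\le C\eps^4$, determined by $(\xi_{i-1},\xi_i,\xi_i',\xi_{i+1})$ for the indices $i$ of the family.
\end{itemize}
Let $F=U-\vartheta\Delta_j^{(w)}$ with $0\le\vartheta\le1$, and let $\phi(t)=\E_s\exp\{\ii tF(\xi^s)\}$, where only this family receives signs. On $\mathcal E$, for all $t\ne t'$,
\begin{equation}\label{mult}
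|\phi(t)\phi(t')|\le C_0\big(|t-t'|^{-1}+\eps|t-t'|\big)^8 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the groups.} Let $\tilde D_i$ be $S$ minus its value when $\xi_i$ is replaced by $\xi_i'$. Only $D_i+D_{i+1}$ is affected, so $\tilde D_i$ is centred and $CL$-bounded. Put $\Gamma_i=\Cov(\tilde D_i)$ and $\Omega^+=\sum\Gamma_i$. The Efron--Stein inequality and $\Gamma_i\preceq4(\Sigma_i+\Sigma_{i+1})$ give $\Omega\preceq\Omega^+\preceq8\Omega$.

Choose an integer $G$ such that $\nu=1/(32G)$ lies in $[C_2\eps,2C_2\eps]$, where $C_2\ge1$ is fixed below. Label the integers independently: by 0 with probability $1/2$, and otherwise uniformly from $1,\ldots,G$. Put $i\in\{0,\ldots,N\}$ in group $g$ if its label is $g$ and the four preceding labels are 0. This has probability $\nu$, and selected indices are at least 5 apart. The membership indicators are 4-dependent, so
\[
\E\Big\|\sum_{i\in g}\Gamma_i-\nu\Omega^+\Big\|_F^2\le C\nu\eps,\qquad\E|g|\le2\nu N .
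\]
By Markov's inequality, for some labelling at least $G/2$ groups obey both bounds, without expectations, up to a factor 4. Fix this labelling and keep only these groups.

The vectors $T_g=\sum_{i\in g}\tilde D_i$ are independent, and $\|\Cov(T_g)/\nu-\Omega^+\|_F\le CC_2^{-1/2}$. Expanding the fourth moment shows that $T_g$ is $A_g$-bounded with $A_g=C\{\Cov(T_g)+|g|^{1/2}L\}$. Here $\|A_g\|_F\le C\nu$.

\emph{Step 2: regular matrices.} Let $k=64$. For $2k$ distinct groups put $A=(\ip{T_{g_a}}{T_{h_b}}/\nu)_{a,b\le k}$. By \eqref{basic} the entries are bounded in $L^4$. So is $\det A$, because each of its terms is a product of independent entries.

Next, $\E(\det A)^2$ is a signed sum of $k!^2$ products of traces. Each product contains each of the $2k$ matrices $\Cov(T_g)/\nu$ once, and each trace contains at least two of them. So $\E(\det A)^2$ is Lipschitz in these matrices on bounded sets for the Frobenius norm, uniformly in $p$.

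Suppose all these matrices equal $\Omega^+$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. The Cauchy--Binet formula then gives the value $k!^2\sigma_k(\gamma^2)$, where $\sigma_k$ is the elementary symmetric polynomial. Summing over distinct indices one at a time,
\begin{equation}\label{sym}
k!\,\sigma_k(\gamma^2)\ge k!\,\sigma_k(\lambda^2)\ge\Big(\sum_{i\ge k}\lambda_i^2\Big)^k\ge\theta^k .
\end{equation}
Thus $\E(\det A)^2\ge\theta^k/2$ if $C_2$ is large. By the Paley--Zygmund and Markov inequalities, $A$ is \emph{regular}, meaning $\|A\|,\|A^{-1}\|\le C$, with probability at least $c$.

A \emph{bundle} is a list of $k_1$ disjoint $k$-tuples of groups. A pair of disjoint bundles is \emph{good} if, for some $a$, their $a$th tuples give a regular matrix. For a large constant $k_1$ this has probability at least $3/4$. Give each colour two rows of $2H$ bundles, all disjoint, where $H\asymp1/\eps$ and $H\ge11$.

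At most 11 selected indices lie within distance 25 of $j$. The family consists of $H$ bundles from each row that avoid them. Let $\mathcal E$ be the event that at least half of the $H^2$ pairs across the rows are good. The bounded differences inequality gives $P(\mathcal E^c)\le e^{-H/16}\le C\eps^4$.

\emph{Step 3: symmetrisation.} Fix $(\xi,\xi')$ in $\mathcal E$. Each $D_l$ and $R_l$ depends on at most one sign, and $\Delta_j^{(w)}$ is affine in the signs. Hence $F(\xi^s)$ is a quadratic polynomial $P(s)$. By \eqref{U}, its coefficient of $s_gs_h$ is $\frac12\ip{T_g}{T_h}$ for $g\neq h$.

Write $\phi(t)\overline{\phi(t')}=\E\exp\{\ii tP(s)-\ii t'P(s\omega)\}$, where $\omega$ is an independent sign vector and the product is coordinatewise. Condition on $\omega$ and on the $s_g$ with $\omega_g=-1$. In the remaining signs, the quadratic part of the phase is $y=t-t'$ times that of $P$. Apply the Cauchy--Schwarz inequality once for each row, and then Jensen's inequality. This gives
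\[
|\phi(t)\phi(t')|^4\le\Psi:=\E\exp\Big(2\ii y\sum_{g\in{\rm row\,1}}\ \sum_{h\in{\rm row\,2}}\beta_g\beta_h\ip{T_g}{T_h}\Big).
\]
The $\beta_g$ are independent, equal to $\pm1$ with probability $1/8$ each and to 0 otherwise. Their characteristic function $(3+\cos x)/4$ lies in $[0,1]$.

Integrate over one row and apply H\"older's inequality to the $H$ nonnegative factors, one for each bundle. Then do the same for the other row. We obtain $\Psi\le\prod_{b,b'}\Psi_{bb'}^{1/H^2}$, where
\[
\Psi_{bb'}=\E\exp\Big(2\ii y\sum_{g\in b,\,h\in b'}u_gu_h\ip{T_g}{T_h}\Big)\in[0,1]
\]
and the $u_g$ are independent sums of $H$ copies of $\beta_g$. Setting some $u_g$ to zero can only increase $\Psi_{bb'}$. For a good pair, therefore, $\Psi_{bb'}\le\E\exp(\ii x\,u^\top Av)$. Here $A$ is regular, $x=2\nu|y|$, and $u,v\in\mathbb Z^k$ have independent coordinates distributed as $u_g$.

\emph{Step 4: the bilinear form.} We have $P(u_g=a)\le CH^{-1/2}e^{-ca^2/H}$. To see this, split the sum into two halves, and use Hoeffding's inequality for the larger one and the bound $CH^{-1/2}$ on the atoms of the other. Integrating over $u$ first,
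\begin{align*}
\E e^{\ii xu^\top Av}&\le\E\exp\{-cH\,{\rm dist}^2(xAv,2\pi\mathbb Z^k)\}\\
&\le CH^{-k/2}\sum_{a,v\in\mathbb Z^k}\exp\{-c|v|^2/H-cH|xAv-2\pi a|^2\}.
\end{align*}
Regularity gives $|v|^2/H+H|xAv-2\pi a|^2\ge c|a|^2/(1+x^2H)$. Use this for half of the exponent, and sum the other half over $v$. The result is at most
\[
CH^{-k/2}(1+x\sqrt H)^k\Big(1+\frac1{x\sqrt H}\Big)^k\le C\Big(x+\frac1{xH}\Big)^k\le C(\eps|y|+|y|^{-1})^k .
\]
At least half of the pairs are good, so \eqref{mult} holds with exponent $k/8=8$.
\end{proof}

In the next four lemmas $0\le\tau\le\eps^{-1/2}$, and
\[
z=\ii\tau,\quad\psi_a=(1+\tau)^{a-8},\quad f=e^{zU},\quad f_w=e^{zU^{(w)}},\quad B=(I-2z\Omega)^{-1}.
\]
The matrix $B$ is symmetric, commutes with $\Omega$ and has norm at most one. Taylor's formula reads
\begin{equation}\label{taylor}
f=f_w\sum_{i<k}\frac{(z\Delta^{(w)})^i}{i!}+\frac{(z\Delta^{(w)})^k}{(k-1)!}\int_0^1\vartheta^{k-1}e^{z(U-\vartheta\Delta^{(w)})}\,d\vartheta .
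\end{equation}
A \emph{form} is a variable of radius 24 plus boundedly many terms $\ip a{S_J}$, with $a$ of radius 24 and $J$ nonrandom. By \eqref{Delta}, $\Delta^{(w)}$ is a form. A \emph{piece} of a form is obtained by intersecting all its sets $J$ with one nonrandom set, and keeping or deleting the first summand. Lemma~\ref{lem:mom} is uniform in $J$, so every moment bound used below for a form also holds for its pieces.

\begin{lemma}[damping]\label{lem:damp}
Let $r$ have radius 24, let $\alpha_1,\ldots,\alpha_k$ be forms with $k\le4$, and let $0\le\vartheta\le1$. Then
\[
\big|\E\,r\alpha_1\cdots\alpha_ke^{z(U-\vartheta\Delta^{(w)})}\big|\le C\psi_0\sup\E|r\tilde\alpha_1\cdots\tilde\alpha_k|,
\]
where the supremum is over pieces $\tilde\alpha_i$ of $\alpha_i$.
\end{lemma}

\begin{proof}
For $a=1,\ldots,5$, let $\mathcal C_a$ be the union of $\{i-1,\ldots,i+2\}$ over the indices $i$ of colour $a$. These sets are disjoint; let $\mathcal C_0$ contain all other indices. Split each form into six pieces accordingly and expand the product.

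Each resulting product $\Pi$ misses one of $\mathcal C_1,\ldots,\mathcal C_5$. Apply Lemma~\ref{lem:mult} to that colour. Then $\Pi$ is independent of $\mathcal E$. It is also unchanged when $\xi_i$ and $\xi_i'$ are exchanged for indices $i$ of the family. So its contribution equals $\E\,\Pi\phi(\tau)$. By \eqref{mult} with $t'=0$, $|\phi(\tau)|\le C\psi_0$ on $\mathcal E$. Finally, $P(\mathcal E^c)\le C\eps^4\le C\psi_0$.
\end{proof}

For nonrandom $a_1,\ldots,a_k\in\mathbb C^p$ with $k\le3$, replacing one factor at a time and using Lemma~\ref{lem:damp} gives
\begin{equation}\label{back}
\Big|\E f\prod_i\ip{a_i}S-\E f_w\prod_i\ip{a_i}{S^{(w)}}\Big|\le C\psi_1\sqrt\delta\prod_i|a_i|_* .
\end{equation}
Let $\mathcal G=\sigma(\xi_l:|l-j|\ge3)$. Then $\E(D_j\mid\mathcal G)=0$ and $\E(D_jD_l^\top\mid\mathcal G)=\Sigma_j1\{l=j\}$. Indeed, $(D_j,D_l)$ is independent of $\mathcal G$ if $|l-j|\le1$, and otherwise $D_j$ is independent of $(D_l,\mathcal G)$. Hence
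\begin{equation}\label{cond}
\E\{D_j(V^{(6)})^\top\mid\mathcal G\}=\Sigma_j,\qquad\E\{D_j(\Delta^{(6)}-r^{(6)})\mid\mathcal G\}=2\Sigma_jS^{(6)} .
\end{equation}

\begin{lemma}[odd moments]\label{lem:odd}
Let $a,a_2,a_3\in\mathbb C^p$. Take either $P(s)=1$ and $\gamma=1$, or $P(s)=\ip{a_2}s\ip{a_3}s$ and $\gamma=|a_2|_*|a_3|_*$. Then
\[
|\E\ip aSP(S)f|\le C\psi_2\sqrt\eps\,|a|_\Omega\,\gamma .
\]
\end{lemma}

\begin{proof}
Put $x_j=\ip a{D_j}$ and $w=6$, and abbreviate $V=V^{(6)}$, $S^\circ=S^{(6)}$, $\Delta=\Delta^{(6)}$. Expand $P(S^\circ+V)$ in $V$, and $f$ by \eqref{taylor}. By \eqref{cond},
\[
\E\,x_jP(S)f=\E\{2z\ip{\Sigma_ja}{S^\circ}P(S^\circ)+\ip{\Sigma_ja}{\nabla P(S^\circ)}\}f_6+\mbox{remainder}.
\]
Apart from exponentials and at most two factors $z$, the remainder consists of
\[
x_jP(S^\circ)\Delta^2,\qquad x_jP(S^\circ)r^{(6)},\qquad x_j\ip{\nabla P(S^\circ)}V\Delta,\qquad x_j\ip{a_2}V\ip{a_3}V .
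\]
The last two are absent if $P=1$. The variable $x_j$ is independent of every piece of $\ip{a_i}{S^\circ}$. Take $x_j$ together with these factors in $L^2$, and the other factors in $L^4$. Lemma~\ref{lem:damp} then bounds the remainder by $C\psi_2\delta\|x_j\|_2\gamma$.

Since $\Sigma_ja=\E x_jD_j$, we have $|\Sigma_ja|_*\le C\sqrt\delta\|x_j\|_2$ and $|\ip{\Sigma_ja}{a_i}|\le C\sqrt\delta\|x_j\|_2|a_i|_*$. By \eqref{back}, replacing $(S^\circ,f_6)$ by $(S,f)$ causes an error of the same order as the remainder. Now sum over $j$, using $\sum\|x_j\|_2\le\sqrt{N+1}\,|a|_\Omega$:
\[
\E\ip{(I-2z\Omega)a}SP(S)f=\E\ip{\Omega a}{\nabla P(S)}f+O(\psi_2\sqrt\eps\,|a|_\Omega\gamma).
\]
Replace $a$ by $Ba$, noting that $|Ba|_\Omega\le|a|_\Omega$. This proves the case $P=1$. That case bounds the gradient term for quadratic $P$, because $|\ip{\Omega Ba}{a_i}|\le|a|_\Omega|a_i|_*$.
\end{proof}

Let $\mathcal L$ be the class of forms $\ip{AV}{S^{(20)}}+r$ with $A\in\{I,2I,B\}$ and $\|r\|_4\le C\delta$. Here $r$ has radius 24, and $V$ is $D_j'$ or a sum of some $D_l$ with $|l-j|\le12$. This class contains $\Delta^{(6)}$, $\Delta^{(12)}$, $\ip{AD_j}{S^{(6)}}$ and $\ip{AD_j'}{S^{(6)}}$. Put
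\[
v_j^2=\sum_{|l-j|\le12}\tr(\Omega\Sigma_l),\qquad b_j=\delta^2+\sqrt\eps\,\delta v_j .
\]
Since $\sum v_j^2\le25$, we have $\sum b_j\le C\eps$.

\begin{lemma}[terms of third order]\label{lem:third}
Let $\alpha_1,\alpha_2,\alpha_3\in\mathcal L$, and let $r$ have radius 16 with $\|r\|_2\le C\delta$. If $\Pi=\alpha_1\alpha_2\alpha_3$ or $\Pi=r\alpha_1$, then $|\E\,\Pi f_w|\le C\psi_2b_j$.
\end{lemma}

\begin{proof}
Replace $f_w$ by $f$ and then by $f_{20}$. Next replace each $\alpha_i$ by its main part $\ip{a_i}{S^{(20)}}$, where $a_i=A_iV_i$. By \eqref{taylor}, Lemma~\ref{lem:damp} and H\"older's inequality, the total error is $O(\psi_1\delta^2)$.

Now $(r,a_1,a_2,a_3)$ is independent of $(S^{(20)},f_{20})$. Condition on it and apply \eqref{back} and Lemma~\ref{lem:odd}. The remaining term is at most
\[
C\psi_2\,\E\big(\sqrt\eps\,|a_1|_\Omega+\sqrt\delta\,|a_1|_*\big)\gamma,\qquad\mbox{where }\gamma=|a_2|_*|a_3|_*\ \mbox{ or }\ \gamma=|r| .
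\]
The $L^2$ norms of $|a_1|_\Omega$, $|a_1|_*$ and $\gamma$ are $O(v_j)$, $O(\sqrt\delta)$ and $O(\delta)$, respectively.
\end{proof}

\begin{lemma}[differential equation]\label{lem:ode}
The function $\varphi(\tau)=\E e^{\ii\tau U}$ satisfies
\[
\varphi'(\tau)=-2\tau\,\tr(B\Omega^2)\,\varphi(\tau)+O\{\eps(1+\tau)^{-4}\}.
\]
\end{lemma}

\begin{proof}
Let $r$ be centred, of radius 8, with $\|r\|_2\le C\delta$. It is independent of $f_{12}$. So \eqref{taylor} and Lemmas~\ref{lem:damp} and \ref{lem:third} give
\begin{equation}\label{local}
\E\,rf=z\,\E\,r\Delta^{(12)}f_{12}+O(\psi_2\delta^2)=O(\psi_3b_j).
\end{equation}

Next let $\alpha=\ip{BD_j}{S^{(6)}}$, and use \eqref{taylor} with $w=6$ and $k=3$. Lemma~\ref{lem:third} covers the terms $\alpha r^{(6)}$ and $\alpha(\Delta^{(6)})^2$, and Lemma~\ref{lem:damp} covers the remainder. By \eqref{cond},
\[
\E\,\alpha f=2z\,\E\,\alpha_1\alpha_2f_6+O(\psi_4b_j),\qquad\alpha_1=\ip{BD_j'}{S^{(6)}},\quad\alpha_2=\ip{D_j'}{S^{(6)}} .
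\]
Put $r_1=\ip{BD_j'}{V^{(6)}}$ and $r_2=\ip{D_j'}{V^{(6)}}$. By the same two lemmas,
\begin{align*}
\E(\alpha_1+r_1)(\alpha_2+r_2)f&=\E(\alpha_1\alpha_2+z\alpha_1\alpha_2\Delta^{(6)}+r_1\alpha_2+r_2\alpha_1)f_6+O(\psi_2\delta^2)\\
&=\E\,\alpha_1\alpha_2f_6+O(\psi_3b_j).
\end{align*}
The left side equals $\E\ip{B\Sigma_jS}Sf$. Write $U_A=\sum_j\ip{AD_j}{S_j^{(6)}}$. Summing over $j$, we get
\[
\E\,U_Bf=2z\,\E\ip{B\Omega S}Sf+O(\psi_4\eps).
\]
We have $U_I=U_B-2zU_{B\Omega}$. Together with \eqref{W} and \eqref{local}, this yields
\[
\E\,Uf=2z\sum_j\E\ip{B\Omega D_j}{V_j^{(6)}}f+O(\psi_4\eps).
\]
The variable $\ip{B\Omega D_j}{V_j^{(6)}}$ has radius 7 and mean $\tr(B\Omega\Sigma_j)$. It is bounded by $|D_j|_\Omega|V_j^{(6)}|_\Omega$, which is $O(\delta)$ in $L^2$. Applying \eqref{local} to its centred version gives $\E\,Uf=2z\,\tr(B\Omega^2)\varphi+O(\psi_4\eps)$. Finally, $\varphi'=\ii\,\E\,Uf$.
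\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
The characteristic function $\varphi_Q$ of $Q$ solves the equation of Lemma~\ref{lem:ode} with no error term. Its modulus is $\prod_i(1+4\tau^2\lambda_i^2)^{-1/4}$, so $-(\log|\varphi_Q|)'\ge2\tau/(1+4\tau^2)$. By variation of constants, for $\tau\le\eps^{-1/2}$,
\begin{equation}\label{near}
|\varphi(\tau)-\varphi_Q(\tau)|\le C\eps\int_0^\tau\Big(\frac{1+4s^2}{1+4\tau^2}\Big)^{1/4}\frac{ds}{(1+s)^4}\le C\eps\min(\tau,\tau^{-1/2}).
\end{equation}
By \eqref{sym}, $|\varphi_Q(\tau)|\le C(1+\tau)^{-32}$, so $Q$ has a bounded density. Esseen's smoothing inequality with cut-off $1/\eps$ now reduces the proof to
\begin{equation}\label{far}
\int_{\eps^{-1/2}}^{1/\eps}|\varphi(\tau)|\,\frac{d\tau}\tau\le C\eps .
\end{equation}

Take $F=U$ in Lemma~\ref{lem:mult}, so that $\varphi=\E\phi$, and assume $C_0\ge1$. The event $\mathcal E^c$ contributes $O(\eps)$. On $\mathcal E$, fix $y\in(0,1)$ and put
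\[
A_y=\{\tau\in[\eps^{-1/2},1/\eps]:|\phi(\tau)|>y\},\qquad\gamma=\tfrac12(y^2/C_0)^{1/8}.
\]
By \eqref{mult}, two points of $A_y$ are either less than $1/\gamma$ or more than $\gamma/\eps$ apart. Taking $t'=0$, and noting that $1/\tau\le\eps\tau$ on $A_y$, shows that every point of $A_y$ exceeds $\gamma/\eps$. Cover $[0,1/\eps]$ by at most $2/\gamma$ intervals of length $\gamma/\eps$. Each meets $A_y$ in a set of measure at most $1/\gamma$. Hence
\[
\int_{A_y}\frac{d\tau}\tau\le2\eps\gamma^{-3}=C\eps y^{-3/4}.
\]
Integrating over $y\in(0,1)$ proves \eqref{far}.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}(b). By the martingale property, the first sum in \eqref{U} has variance $2\sum_{|j-l|\ge3}\tr(\Sigma_j\Sigma_l)=2+O(\eps)$. The second sum has variance $O(\eps)$. Their covariance is also $O(\eps)$, since $\E R_i\ip{D_j}{D_l}=0$ unless both $j$ and $l$ are within distance 6 of $i$. Thus $\var U=2+O(\eps)$.

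For the upper bound we may assume $\rho^{2/3}\le1/126$. Since $\lambda_1^2\le\rho^{2/3}$, Proposition~\ref{prop} applies with $\theta=1/2$. The classical Berry--Esseen theorem gives $d(Q)\le C\rho$. Hence $d(U)\le C(\rho+\eps)$.

For the lower bound, note that Lemma~\ref{lem:damp} is trivial when $\tau\le1$. So \eqref{near} holds on $[0,1]$ for every $\Omega$, with an absolute constant. For $\tau\in[1/2,1]$ we have $|\varphi_Q(\tau)|\ge e^{-1}$ and
\[
-\arg\varphi_Q(\tau)=\frac12\sum_i\{2\tau\lambda_i-\arctan(2\tau\lambda_i)\}\in[c\rho,\,4/3].
\]
Let $g(x)=\int\sin(\tau x)\omega(\tau)\,d\tau$, where $\omega$ is a fixed smooth density supported in $[1/2,1]$. Then $|\E g(U)|\ge c\rho-C\eps$. Since $g$ is odd and has finite total variation, $|\E g(U)|\le Cd(U)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

In both examples $X_t=0$ unless $t$ is a multiple of $M$. Let $\mathcal P$ be the set of pairs $(j,l)$ with $1\le j\le l-2$ and $l\le N$.

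(a) Let $G_1,\ldots,G_N$ be independent $N(0,I_p)$ vectors, and put
\[
g_{jl}=p^{-1/2}(\ip{G_j}{G_l}-p\,1\{j=l\}),\qquad j\le l .
\]
The array $g$ is a normalised sum of $p$ i.i.d.\ terms. Its density $w_p$ is a rescaled Wishart density, which is bounded for $p>N$. By the local limit theorem for densities, $w_p$ converges uniformly to a product $w$ of centred normal densities. The off-diagonal coordinates have variance one.

Put $T=|\mathcal P|^{-1/2}\sum_{\mathcal P}g_{jl}$ and $\tau=(8N\log N)^{1/2}$. Let $\mathcal B$ be a large centred cube. Under $w$ conditioned on $\mathcal B$, the coordinates are independent. Let $\E_j$ integrate over the coordinates having $j$ as an index, and define
\[
h=\prod_{j=1}^N(I-\E_j)\,\sin(\tau T).
\]
The $\E_j$ are commuting projections, so $\E_jh=0$ for all $j$.

We have $|\mathcal P|\le N^2/2$. For large $\mathcal B$, the characteristic function of an off-diagonal coordinate at $\tau|\mathcal P|^{-1/2}$ is therefore at most $N^{-6/N}$ in modulus. A set $J$ of indices meets at least $|J|(N-3)/2\ge|J|N/3$ pairs of $\mathcal P$. Consequently $|(\prod_{j\in J}\E_j)\sin(\tau T)|\le N^{-2|J|}$, and
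\[
|h-\sin(\tau T)|\le(1+N^{-2})^N-1\le1/8 .
\]

For large $p$, it follows that $\tilde w_p=w_p+\frac12wh1_{\mathcal B}$ is a probability density. Change the law of $(G_1,\ldots,G_N)$ by the factor $(\tilde w_p/w_p)(g)$. Since $\E_jh=0$, the Gram matrix of any $N-1$ of the vectors keeps its law. The new law is orthogonally invariant, and such a law is determined by that of the Gram matrix. So any $N-1$ of the vectors are still independent $N(0,I_p)$.

Set $X_{jM}=\sqrt M\,G_j$. Any $M$ consecutive times contain a multiple of $M$, so (B1) holds. Moreover $\Omega_n=I_p$, (B3) holds with $\Lambda=4I_p$, and $U_n/\sqrt{\var U_n}=T$.

Under $w$ we have $\E\sin(\tau T)=0$ and $\E\sin^2(\tau T)=(1-e^{-2\tau^2})/2$. For large $\mathcal B$ and then large $p$, the new law therefore gives $\E\sin(\tau T)\ge1/10$. The odd function $\sin(\tau x)1\{|x|\le3\}$ has total variation at most $6\tau+2$. Hence
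\[
1/10\le(6\tau+4)\,d(U_n)+2\Phi(-3),
\]
and $d(U_n)\ge c/\tau$.

(b) Let $a=3/\kappa^2\le1/2$. Set $X_{jM}=(M\beta_j/a)^{1/2}G_j$, where $\beta_j$ is Bernoulli$(a)$, $G_j$ is $N(0,I_p)$, and all are independent. Then $\Omega_n=I_p$, we may take $\Lambda=\kappa I_p$, and $\eps_n=3/(aN)$. As $p\to\infty$, $U_n/\sqrt{\var U_n}$ converges in law to $\Theta^{1/2}Z$. Here $Z$ is standard normal and independent of
\[
\Theta=a^{-2}|\mathcal P|^{-1}\sum_{\mathcal P}\beta_j\beta_l,\qquad\E\Theta=1 .
\]
The test function $e^{-x^2/2}$ gives $\liminf_p2d(U_n)\ge\E\chi(\Theta)$, where
\[
\chi(y)=(1+y)^{-1/2}-2^{-1/2}+2^{-5/2}(y-1).
\]
This function is convex and nonnegative, and $\chi(y)\ge c(1-y)^2$ on $[0,1]$.

Let $N_1=\sum\beta_j$. Since $aN$ exceeds a large constant, $N_1\le aN-\sqrt{aN}$ with probability at least $c$. On this event,
\[
\E(\Theta\mid N_1)=\frac{N_1(N_1-1)}{a^2N(N-1)}\le1-(aN)^{-1/2}.
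\]
By Jensen's inequality, $\E\chi(\Theta)\ge c/(aN)$. \qed

\subsection{Proof of Corollary \ref{cor}}

We return to the original scale. Splitting the times into residue classes modulo $M+1$ shows that $F=(M+1)\Gamma(0)$ is possible. The prediction errors $e_t=X_t-\E(X_t\mid X_1,\ldots,X_{t-1})$ are independent. The vector $X_t$ is linear in $e_1,\ldots,e_t$ and independent of $e_s$ for $s<t-M$. Hence (B2) holds.

For a symmetric $n\times n$ matrix $A$, the Gaussian variance formula gives
\begin{equation}\label{gv}
\var\Big(\sum_{s,t}A_{st}\ip{X_s}{X_t}\Big)\le2\|A\|_F^2\|F\|_F^2 .
\end{equation}
The $L^4$ norm of a centred Gaussian quadratic form is at most three times its $L^2$ norm. So the band statistic $U_n$ satisfies (B3) with $q=4$ and $\Lambda=6F$. We may assume that $\eps_n$, and hence $m/n$, is small.

By definition, $n\widehat{\tr(\Omega_n)}=\sum_{s,t}a_{s-t}\ip{X_s-\bar X_n}{X_t-\bar X_n}$, where $a_h=a_{-h}$ and $a_h=0$ for $|h|>M$. Put $y_s=\sum_ta_{s-t}$, $\bar y=n^{-1}\sum_s y_s$, $\sigma=\sum_ha_h$ and $a^*=\max|a_h|$. Then
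\[
n^2\mathcal M_n=\sum_{s,t}(b-a_{s-t}+E_{st})\ip{X_s}{X_t},\qquad b=1+\frac{2\sigma-\bar y}n,\qquad E_{st}=\frac{y_s+y_t-2\sigma}n .
\]
Both $|b-1|$ and $|E_{st}|$ are at most $Ca^*m/n$. Also $E_{st}=0$ unless $s$ or $t$ is among the first or last $M$ times.

Unbiasedness means that $a_h=b+\bar E_h$ for $|h|\le M$, where $\bar E_h$ is the average of $E_{st}$ over $s-t=h$. This system is a contraction, and its solution has $a^*\le2$. Therefore $n\mathcal M_n=bU_n+Z$, where $nZ$ is a centred quadratic form with $O(mn)$ nonzero coefficients, each $O(m/n)$. By \eqref{gv},
\[
\E Z^2\le C(m/n)^3\|F\|_F^2\le C\eps_n^3\|\Omega_n\|_F^2 .
\]
Thus $P(|Z|>\eps_n\|\Omega_n\|_F)\le C\eps_n$ and $\var(n\mathcal M_n)=\{1+O(\eps_n)\}\var U_n$. It follows that $|d(\mathcal M_n)-d(U_n)|\le C\eps_n$, and Theorem~\ref{thm:main}(b) completes the proof. \qed

\section{Two Sample Test}\label{sec:two}

Because stationarity is not required, two samples can be merged into one by a device similar to that of Scheff\'e (1943). Take independent samples of sizes $n_2\ge n_1>M+1$. Suppose that for $g=1,2$, all real $c_t$ and all $u$,
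\[
\Big\|\sum_tc_t\ip u{X_t^{(g)}-\mu^{(g)}}\Big\|_q^2\le\sum_tc_t^2\;u^\top\Lambda^{(g)}u .
\]
Let $w_{ts}$ be $n_1$ times the length of $(\frac{t-1}{n_1},\frac t{n_1}]\cap(\frac{s-1}{n_2},\frac s{n_2}]$, and put
\[
X_t=X_t^{(1)}-\sum_sw_{ts}X_s^{(2)},\qquad1\le t\le n=n_1 .
\]

\begin{proposition}
The sequence $X_t$ has mean $\mu^{(1)}-\mu^{(2)}$ and average $\bar X^{(1)}-\bar X^{(2)}$. If both samples satisfy (B1), or both satisfy (B2), then so does $X_t$, with $M+1$ in place of $M$. When $\mu^{(1)}=\mu^{(2)}$, the corresponding part of Theorem~\ref{thm:main} holds for its block statistic with
\[
\Omega_n=\Omega_{n_1}^{(1)}+\frac{n_1}{n_2}\Omega_{n_2}^{(2)},\qquad\Lambda=2\Lambda^{(1)}+\frac{2n_1}{n_2}\Lambda^{(2)} .
\]
\end{proposition}

\begin{proof}
The rows of $(w_{ts})$ sum to 1 and the columns to $n_1/n_2$. This gives the mean, the average and $\Omega_n$. Attach time $s$ of the second sample to time $t(s)=\lfloor(s-1)n_1/n_2\rfloor+1$. The increments of $t(\cdot)$ are 0 or 1, and $w_{ts}>0$ implies $t(s)\in\{t-1,t\}$. This proves the claim about dependence. In a block sum, the weights of the $X_s^{(2)}$ lie in $[0,n_1/n_2]$ and add up to at most $m$. Their squares therefore add up to at most $mn_1/n_2$, and (B3) follows.
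\end{proof}

\section{Asymptotic power}\label{sec:power}

Let $U_n$ be the block statistic. With $Y_0=0$, we estimate $\tr(\Omega_n^2)$ by
\[
\widehat V_n=\frac1{n^2}\sum_{|j-l|\ge3}\tr(H_jH_l),\qquad H_j=Y_jY_j^\top+Y_jY_{j-1}^\top+Y_{j-1}Y_j^\top .
\]
The test rejects when $U_n>z_\alpha\{2\max(\widehat V_n,0)\}^{1/2}$, where $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{proposition}
Let $X_t-\mu$ satisfy the conditions of Theorem~\ref{thm:main}(a) with $\eta_n\to0$, or those of (b) with $\eps_n\to0$. If $\rho_n\to0$ and $n\mu^\top\mu=O(\|\Omega_n\|_F)$, the rejection probability is
\[
\Phi\Big(-z_\alpha+\frac{n\mu^\top\mu}{\sqrt{2\tr(\Omega_n^2)}}\Big)+o(1).
\]
\end{proposition}

\begin{proof}
Rescale as in Section~\ref{sec:main}, and put $a=\E S$. Then $|a|^2=n\mu^\top\mu/\|\Omega_n\|_F$ is bounded. The statistic $U$ exceeds its value for the centred data by
\[
|a|^2\{1+O(m/n)\}+2\sum_jc_j\ip a{Y_j-\E Y_j},\qquad c_j=1+O(m/n).
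\]
The last sum is $O(\sqrt{\lambda_1}+\sqrt\delta)=o(1)$ in $L^2$. By Theorem~\ref{thm:main}, it remains to show that $\sum_{|j-l|\ge3}\tr(H_jH_l)\to1$ in probability.

The uncentred $Y_j$ are $L'$-bounded with $\|L'\|_F=O(\delta)$. By \eqref{basic}, $\|\tr(AH_j)\|_2=O(\delta\|A\|_F)$ for symmetric $A$, and $\|\tr(H_jH_l)\|_2=O(\delta^2)$ for $|j-l|\ge3$. In particular $\|\E H_j\|_F=O(\delta)$. Also $\|\sum\E H_j-\Omega\|_F=O(m/n)$.

Expand the sum in the 2-dependent matrices $H_j-\E H_j$. The constant term is $1+O(\eps)$, and the linear term has variance $O(N\delta^2)$. The quadratic term has second moment $O(N^2\delta^4)$, because only $O(N^2)$ quadruples have no index at distance at least 3 from the other three. Since $N\delta^2\asymp\eps\to0$, the result follows.
\end{proof}

\section{Concluding remarks}

Three limitations should be noted. First, for arbitrary $M$-dependent data with bounded $\kappa_n$, a factor $\sqrt{\log(n/M)}$ separates Theorem~\ref{thm:main}(a) from Theorem~\ref{thm:sharp}(a). We do not know which order is the true one. We also do not claim that the eight moments or the power of $\kappa_n$ in part (a), or the number 64 in Proposition~\ref{prop}, are best possible. Second, as in the theorem of Cho et al.\ (2019), the error bounds refer to standardisation by the true variance. For non-Gaussian data they are proved for $U_n$, which avoids the squared norms $\ip{X_t}{X_t}$ present in $\mathcal M_n$. Third, dependence of infinite range is not covered.

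\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ayyala, D. N., Park, J. and Roy, A. (2017). Mean vector testing for high-dimensional dependent observations. \emph{J. Multivariate Anal.} 153, 136--155.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.

Bentkus, V. and G\"otze, F. (1999). Optimal bounds in non-Gaussian limit theorems for $U$-statistics. \emph{Ann. Probab.} 27, 454--521.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.

Burton, R. M., Goulet, M. and Meester, R. (1993). On 1-dependent processes and $k$-block factors. \emph{Ann. Probab.} 21, 2157--2168.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. \emph{Ann. Probab.} 32, 1985--2028.

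Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

Cho, S., Lim, J., Ayyala, D. N., Park, J. and Roy, A. (2019). Note on mean vector testing for high-dimensional dependent observations. arXiv:1904.09344.

D\"obler, C. (2023). The Berry--Esseen bound in de Jong's CLT. arXiv:2307.03189.

Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR} 188, 739--741.

G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete} 50, 333--355.

Hu, Y., Wang, X. and Feng, L. (2025). High dimensional mean test for temporal dependent data. arXiv:2511.22762.

Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Berry--Esseen bounds for degenerate U-statistics. arXiv:2612.30656.

Liu, W. (2024). Normal approximation for U-statistics with cross-sectional dependence. arXiv:2411.16978.

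Scheff\'e, H. (1943). On solutions of the Behrens--Fisher problem, based on the $t$-distribution. \emph{Ann. Math. Statist.} 14, 35--44.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 790--809.

Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. \emph{Ann. Statist.} 48, 2728--2758.

Zhang, S., Chen, S. X. and Qiu, Y. (2025). Mean tests for high-dimensional time series. \emph{Statist. Sinica} 35, 171--201.

\endgroup
\end{document}
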